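# A Unified Reduction from Private to Non-Private Density Estimation, with Applications to Latent Variable Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a black-box reduction that makes *any* density estimator with the standard agnostic Hellinger guarantee $(\varepsilon,\delta)$-differentially private. The sample size grows by a factor of order $\varepsilon^{-1}\log(1/\delta)\log\log(1/\delta)$, which is optimal up to the $\log\log$. The class need not be bounded, parametric, locally compact, or of finite VC dimension. The reduction stabilizes the given estimator in a Hilbert space and releases a synthetic sample through a Poisson process. As an application, we privately learn every model with $d$ unbounded parameters, $K$ hidden states and a quasi-concave complete-data likelihood, from a number of samples nearly linear in $d\log(2K)$. This covers all exponential families, their mixtures, and Boltzmann machines. For mixtures of $K$ arbitrary Gaussians in $\mathbb R^{d_0}$, it gives the optimal dependence $\widetilde O(Kd_0^2)$.

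## 1 Introduction

A basic task in statistics and machine learning is to estimate a distribution from independent samples. When the samples describe individuals, one asks in addition that the estimator be **differentially private** (DP; Dwork et al., 2006). Under pure DP, packing arguments rule out even a Gaussian with an unbounded mean. Approximate DP permits unbounded classes, which raises a general question: *how many more samples does it cost?*

Existing answers depend on the geometry of the class. Private hypothesis selection needs a locally small cover (Bun et al., 2019; Aden-Ali et al., 2021). Reductions from robustness need bounds on volume ratios in a parameter space (Hopkins et al., 2023; Asi et al., 2023). Both requirements are problematic for mixtures, where a component of small weight can be anywhere. Mixtures of $K$ Gaussians in $\mathbb R^{d_0}$ can be learned from about $Kd_0^2$ samples without privacy (Ashtiani et al., 2020). The best private bound known to us is about $Kd_0^2+K^{1.5}d_0^{1.75}+K^2d_0$ (Ashtiani et al., 2024).

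**Contributions.** First, we give a *unified* reduction that uses nothing about the class except a non-private guarantee (Theorem 3.1). Its overhead is independent of the dimension and optimal up to $\log\log(1/\delta)$ (Proposition 3.1). Its core is a sampler that is private for arbitrary input estimators (Theorem 3.2).

Second, we prove the required non-private guarantee for a broad family of latent variable models, with no bound on the parameters. This yields private learners in Hellinger and total variation distance whose sample complexity is nearly linear in the number of parameters (Theorem 4.1).

All our results concern sample complexity. The estimators are not computationally efficient.

## 2 Problem Setting

Let $\mu$ be a $\sigma$-finite measure on a standard Borel space $\mathcal Y$, and let $\mathcal P$ be a class of $\mu$-densities. We observe $n\ge2$ i.i.d. points from an arbitrary distribution $P$. We write
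$$h^2(P,Q)=\tfrac12\int(\sqrt{dP}-\sqrt{dQ})^2,\qquad h^2(P,\mathcal P)=\inf_{p\in\mathcal P}h^2(P,p),$$
and recall that $h^2\le \mathrm{TV}\le\sqrt2\,h$. The symbol $\lesssim$ hides absolute constants. As is customary, we do not dwell on the measurability of suprema and selections.

Two datasets are *neighbors* if they differ in one entry. A mechanism $M$ is $(\varepsilon,\delta)$-DP if $\mathbb P[M(X)\in E]\le e^\varepsilon\,\mathbb P[M(X')\in E]+\delta$ for all neighbors $X,X'$ and all events $E$. Throughout, $\varepsilon\in(0,1]$ and $\delta,\beta\in(0,1)$.

**Assumption 1.** There are known $\kappa,D\ge1$ with the following property. For every $j\le n$ and $x\ge1$, some estimator $A_{j,x}$ maps $j$ i.i.d. points from any $P$ to a $\mu$-density such that, with probability at least $1-e^{-x}$,
$$h^2(A_{j,x},P)\le\kappa\Big(h^2(P,\mathcal P)+\frac{D+x}{j}\Big).$$

This is the usual form of a risk bound for robust density estimators. The estimator may be improper, and $D$ may depend on $n$.

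## 3 Unified Reduction for Private Density Estimation

Define the overhead
$$\rho:=\frac1\varepsilon\,\log\frac2\delta\,\log\log\frac{16}\delta .$$

> **Theorem 3.1 (Unified reduction).** Suppose that Assumption 1 holds and $\delta\le1/n$. There is an $(\varepsilon,\delta)$-DP estimator $\widehat p$ such that for every $P$, with probability at least $1-\beta$,
> $$h^2(\widehat p,P)\le C_\kappa\Big(h^2(P,\mathcal P)+\rho\,\frac{D+\log(\rho/\beta)}{n}\Big),$$
> where $C_\kappa$ depends only on $\kappa$.

The factor $\log(1/\delta)/\varepsilon$ cannot be avoided in a general reduction. The following statement is proved in Appendix B by the standard group privacy argument.

**Proposition 3.1.** The distributions with at most $d+1$ atoms on a countably infinite set satisfy Assumption 1 with $D=d$ and an absolute $\kappa$. If $\delta\le\varepsilon^2/16$, then for every $(\varepsilon,\delta)$-DP estimator there is a $P$ in this class for which, with probability at least $1/7$,
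$$h^2(\widehat p,P)\ge\frac1{64}\min\Big\{1,\frac{d\log(1/\delta)}{4\varepsilon n}\Big\}.$$

**Table 1.** Classes satisfying Assumption 1 with an absolute $\kappa$.

| Class | $D$ | Proof |
|---|---|---|
| Finite | $1+\log\lvert\mathcal P\rvert$ | Birgé (2006); Baraud and Birgé (2018) |
| VC-subgraph with index $V$ | $V\log(en)$ | Baraud and Birgé (2018) |
| At most $d+1$ atoms | $d$ | Appendix B |
| Latent variable models | $d\log(2nK)$ | Section 4 |

**Comparisons to Prior Works.** Bun et al. (2019) and Aden-Ali et al. (2021) pay for the logarithm of the local size of a cover. This is infinite already for the class in Proposition 3.1. Afzali et al. (2024, 2025) handle mixtures by computing a list of candidates on each batch of data and privately finding a common candidate. The batch size and the number of batches both grow with the dimension, which leads to bounds quadratic in the number of parameters. Ben-David et al. (2023) learn compressible classes privately when given a *public* sample. Our reduction produces a substitute for that sample from the private data. It too uses batches, but their number is $O_\kappa(\rho)$ in every dimension.

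### 3.1 A Private Sampler for Arbitrary Estimators

The sampler has three ingredients.

**Embedding.** Let $\omega$ be the product of $\mu$ and Lebesgue measure on $\mathcal Y\times(0,\infty)$. Let $\|\cdot\|$ be the norm of $L^2(\omega)$. The set
$$\mathcal K:=\Big\{F\in L^2(\omega):0\le F\le1,\ \int F\,d\omega\le\tfrac12\Big\}$$
is bounded, closed and convex. A density $p$ is represented by
$$\Phi(p)(y,t):=\big(1-t/p(y)\big)_+,$$
with value $0$ where $p(y)=0$. Note that $\Phi(p)\in\mathcal K$.

**Stabilization.** Fix $\lambda>0$. For a family $f=(f_S)_{S\subseteq[m]}$ in $\mathcal K$ and $w,F\in\mathcal K$, define
$$\Gamma_f(w):=\min_{T\subseteq[m]}\max_{S\subseteq T}\Big\{2\lambda\|f_S-w\|^2+m+|S|-2|T|\Big\},$$
$$J_f(F):=\sup_{w\in\mathcal K}\big\{\lambda\|F-w\|^2-\Gamma_f(w)\big\},\qquad G(f):=\arg\min_{F\in\mathcal K}J_f(F).$$
The function $J_f-\lambda\|\cdot\|^2$ is a bounded supremum of continuous affine functions. Hence $G(f)$ exists, is unique, and satisfies
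$$J_f(F)\ge J_f(G(f))+\lambda\|F-G(f)\|^2\qquad(F\in\mathcal K).\tag{1}$$

**Gate.** Fix $L\ge1$. Let $\psi$ be the solution on $[0,1]$ of $\psi'=-4\min\{e^\psi,L\}$ with $\psi(1)=0$. Put
$$g:=e^\psi,\qquad \varphi(u):=e^{-g(u)}\min\{1,(8u-2)_+\},\qquad c:=\int_0^1\varphi(u)\,du .$$

> **Algorithm 1: `StableSample`**
>
> **Input:** $R$ disjoint batches of $m$ points; parameters $\lambda,k,L$; for each $S\subseteq[m]$, an estimator that reads only the points indexed by $S$.
>
> 1. For each batch $b$ and each $S\subseteq[m]$, compute the estimated density $p_{b,S}$.
> 2. Set $G_b:=G\big((\Phi(p_{b,S}))_S\big)$ and $F:=\frac1R\sum_bG_b$.
> 3. Draw a Poisson process with intensity $k\,\varphi(F)\,d\omega$.
> 4. Release the $\mathcal Y$-coordinates of its points in random order.

> **Theorem 3.2 (Private sampler).** Let $\ell:=\log(2/\delta)$ and $k\ge1$, and suppose that
> $$L\ge\log\log\frac{16k}\delta,\qquad R\ge\frac{34\,\ell L}{\varepsilon}\max\Big\{1,\sqrt{\frac{k}{\lambda\ell}}\Big\}.\tag{2}$$
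> **(a)** Algorithm 1 is $(\varepsilon,\delta)$-DP for every $m$ and every choice of estimators.
>
> **(b)** Given the data, the output is a Poisson process with intensity $ck\,q\,d\mu$, where $c\ge1/32$. For an absolute constant $C_0\ge1$ and every density $p$, the function $q\ge0$ satisfies
> $$\int(\sqrt q-\sqrt p)^2d\mu\le C_0\,\mathcal E(p),\qquad \mathcal E(p):=\max_{b,S}\Big\{h^2(p_{b,S},p)-\frac{m-|S|}{6\lambda}\Big\}.$$

The sampler also has a consequence that needs no assumption on rates. We prove it in Appendix C.

**Corollary 3.1.** Suppose that a class of $\mu$-densities is learnable in total variation, in the realizable setting, to every accuracy and confidence. Then the same is true under $(\varepsilon,\delta)$-DP for all $\varepsilon,\delta>0$.

**Remark 1.** Bun et al. (2024), addressing a conjecture of Ashtiani, exhibit a class that is learnable to a fixed constant error but not privately learnable to that error. By Corollary 3.1, no dominated class that is learnable to *every* accuracy can fail to be privately learnable.

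### 3.2 Proof of Theorem 3.2 – Stabilization and Poisson Release

We first relate the embedding to the Hellinger distance.

**Lemma 3.1.** For densities $p,p'$, we have $\|\Phi(p)-\Phi(p')\|^2\le\frac83h^2(p,p')$.

*Proof.* For $0\le a\le b$ with $b>0$,
$$\int_0^\infty\big((1-t/a)_+-(1-t/b)_+\big)^2dt=\frac a3+\frac b3-2\Big(\frac a2-\frac{a^2}{6b}\Big)=\frac{(b-a)^2}{3b}\le\frac43(\sqrt b-\sqrt a)^2 .$$
Integrate over $y$. ∎

The next lemma shows that $G$ is stable on all inputs. It also shows that $G$ is accurate whenever the estimator degrades slowly under deletions.

**Lemma 3.2.**

(i) If $f_S=f'_S$ for all $S$ not containing some index $i$, then $\|G(f)-G(f')\|^2\le2/\lambda$.

(ii) For every $v\in\mathcal K$, we have $\lambda\|G(f)-v\|^2\le2M$, where $M:=\max_S\{2\lambda\|f_S-v\|^2-(m-|S|)\}$.

*Proof.* (i) Let $T$ attain the minimum in $\Gamma_f(w)$, and use $T\setminus\{i\}$ in $\Gamma_{f'}(w)$. The maximum now runs over a subfamily of sets, on all of which $f$ and $f'$ agree. The term $-2|T|$ grows by at most $2$. So $\Gamma_{f'}\le\Gamma_f+2$, and by symmetry $|J_f-J_{f'}|\le2$. Write $G=G(f)$ and $G'=G(f')$. Applying (1) twice gives
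$$2\lambda\|G-G'\|^2\le J_f(G')-J_f(G)+J_{f'}(G)-J_{f'}(G')\le4 .$$

(ii) The choice $T=[m]$ gives $\Gamma_f(v)\le M$. For any $T$ and $w$, the term $S=T$ in the maximum equals
$$2\lambda\|f_T-w\|^2+m-|T|\ \ge\ \lambda\|w-v\|^2-2\lambda\|f_T-v\|^2+m-|T|\ \ge\ \lambda\|w-v\|^2-M .$$
Thus $\Gamma_f(w)\ge\lambda\|w-v\|^2-M$ for all $w$, which means that $J_f(v)\le M$. Taking $w=v$ in the definition of $J_f(G(f))$,
$$\lambda\|G(f)-v\|^2\le J_f(G(f))+\Gamma_f(v)\le J_f(v)+M\le2M.\qquad∎$$

We need the following properties of the gate.

**Lemma 3.3.** The function $\varphi$ takes values in $[0,1]$, is $6$-Lipschitz, vanishes on $[0,1/4]$, and equals $e^{-g}$ on $[3/8,1]$. Moreover, $\varphi\le\exp(-e^L)$ on $[0,1/2]$, and $c\ge1/32$.

*Proof.* We have $g\ge1$ and $|(e^{-g})'|=ge^{-g}|\psi'|\le4g^2e^{-g}\le16/e^2$. So $\varphi$ has Lipschitz constant at most $16/e^2+8/e<6$. Since $\varphi(1)=1/e$, the region under its graph contains a triangle of height $1/e$ and base $e/16$. Hence $c\ge1/32$. Moving left from $u=1$, the function $\psi$ increases from $0$ to $L$ over a distance of
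$$\int_0^L\frac{dv}{4\min\{e^v,L\}}\le\frac14\int_0^L\Big(e^{-v}+\frac1L\Big)dv\le\frac12 .$$
So $g\ge e^L$ on $[0,1/2]$. The other claims are immediate. ∎

**Proof of (a).** Let $F,F'\in\mathcal K$ come from neighboring datasets. Only one batch differs, so $0\le G_b\le1$ and Lemma 3.2(i) give
$$|F-F'|\le\frac1R\ \ \text{a.e.},\qquad\|F-F'\|^2\le\frac2{\lambda R^2}.\tag{3}$$
Put $s:=2\ell/\varepsilon\ge1$. By (2), $R\ge17sL\ge17$. Let $W:=\{\min(F,F')\ge3/8\}$, a set of finite measure.

*Outside $W$.* Here both $F$ and $F'$ are at most $1/2$. Markov's inequality gives $\omega\{F>1/4\}\le2$. By Lemma 3.3, the expected number of points outside $W$ is at most $2k\exp(-e^L)\le\delta/8$. The same holds for $F'$.

*Inside $W$.* The two intensities are $\nu=ke^{-g(F)}$ and $\nu'=\nu e^{-\Delta}$, where $\Delta:=g(F')-g(F)$. The log-likelihood ratio of the two restricted processes is
$$Z=\sum_{\text{points }\xi\in W}\Delta(\xi)-\int_W(\nu-\nu')\,d\omega .$$
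The exponential formula for Poisson processes and the inequality $e^a-1-a\le\frac12a^2e^{|a|}$ give
$$\log\mathbb E_\nu e^{sZ}=\int_W\nu\Big[(e^{s\Delta}-1-s\Delta)+s(e^{-\Delta}-1+\Delta)\Big]d\omega\le\int_W\nu\,s^2\Delta^2e^{s|\Delta|}\,d\omega .$$
Since $|\psi'|\le4L$ and $4L/R\le1$,
$$|\Delta|\le g(F)\big(e^{4L|F-F'|}-1\big)\le8L\,g(F)\,|F-F'| .$$
In particular, $s|\Delta|\le g(F)/2$. Using $64g^2e^{-g/2}\le140$, then (3), then (2), we obtain
$$\log\mathbb E_\nu e^{sZ}\le140\,ks^2L^2\|F-F'\|^2\le\frac{280\,ks^2L^2}{\lambda R^2}\le\ell .$$
Hence $\mathbb P_\nu[Z>\varepsilon]\le e^{\ell-s\varepsilon}=\delta/2$. The restricted processes therefore satisfy the DP inequality with parameters $(\varepsilon,\delta/2)$.

Each full process coincides with its restriction except with probability $\delta/8$. So the full processes satisfy the DP inequality with additive term $\delta/2+\delta/8+e^\varepsilon\delta/8\le\delta$. Step 4 is post-processing. ∎

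**Proof of (b).** The released process has intensity $ck\,q\,d\mu$, where $q(y):=c^{-1}\int_0^\infty\varphi(F(y,t))\,dt$. Let $v:=\Phi(p)$. By Lemma 3.1, the quantity $M$ of Lemma 3.2(ii) is at most $6\lambda\mathcal E(p)$ in every batch. Thus $\|G_b-v\|^2\le12\mathcal E(p)$ for all $b$, and by convexity $\|F-v\|^2\le12\mathcal E(p)$.

Fix $y$ and put $a(y)^2:=\int_0^\infty(F-v)^2(y,t)\,dt$. Split $q=q_1+q_2$ into the contributions of $t\le p(y)$ and $t>p(y)$. Since $\int_0^{p}\varphi(1-t/p)\,dt=cp$, the Lipschitz bound and Cauchy–Schwarz give $|q_1-p|\le6c^{-1}\sqrt p\,a$. Hence $(\sqrt{q_1}-\sqrt p)^2\le36c^{-2}a^2$.

For $t>p(y)$ we have $v=0$, and $\varphi(u)\le16u^2$ for all $u$. So $q_2\le16c^{-1}a^2$. Therefore
$$(\sqrt q-\sqrt p)^2\le2(\sqrt{q_1}-\sqrt p)^2+2q_2\lesssim a^2 .$$
Integrating over $y$ completes the proof. ∎

### 3.3 Proof of Theorem 3.1 – Learning from the Synthetic Sample

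We first record a consequence of Theorem 3.2(b). Suppose that $\int(\sqrt q-\sqrt p)^2d\mu\le\gamma\le1/4$ and $k=256j$ for an integer $j\ge1$. Then $\int q\,d\mu\ge1/4$, so the number $N$ of released points is Poisson with mean at least $2j$. Given $N$, the points are i.i.d. from $\bar q:=q/\int q\,d\mu$. Normalizing moves $\sqrt q$ by at most $\sqrt\gamma$ in $L^2(\mu)$. Thus
$$\mathbb P[N<j\mid\text{data}]\le e^{-j/4},\qquad h^2(\bar q,p)\le2\gamma.\tag{4}$$

Now set
$$L=\log\log\frac{4096n}\delta,\quad R=\Big\lceil\frac{2700\sqrt\kappa\,\ell L}\varepsilon\Big\rceil,\quad m=\Big\lfloor\frac nR\Big\rfloor,\quad k=256m,\quad\lambda=\frac m{24\kappa\ell},\quad x=\log\frac{8R}\beta .$$
Since $\delta\le1/n$, we have $R\lesssim\sqrt\kappa\,\rho$ and $\ell\ge\log(2n)$. If $m=0$, the theorem is trivial. Otherwise (2) holds, because $k/(\lambda\ell)=6144\kappa$.

For $S\subseteq[m]$, let $r=m-|S|$. We use the estimator $A_{|S|,\,x+r\ell}$ if $r\le m/2$, and a fixed density otherwise.

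**Lemma 3.4.** Fix $p\in\mathcal P$ and suppose that
$$\gamma:=4\kappa C_0\Big(h^2(P,p)+\frac{D+x}m\Big)\le\frac14 .$$
With probability at least $1-\beta/2$, Algorithm 1 releases $N\ge m$ points and $h^2(\bar q,p)\le2\gamma$. Given the data and $N$, the points are i.i.d. from $\bar q$.

*Proof.* The probability that some estimator in some batch violates its guarantee is at most
$$R\sum_r\binom mre^{-x-r\ell}\le Re^{-x}\Big(1+\frac1{2n}\Big)^m\le\frac\beta4 .$$
Otherwise, the triangle inequality gives, for all $b$ and $S$,
$$h^2(p_{b,S},p)\le4\kappa\Big(h^2(P,p)+\frac{D+x+r\ell}m\Big).$$
This also holds when $r>m/2$, since the right side then exceeds $1$. As $4\kappa r\ell/m=r/(6\lambda)$, we get $C_0\mathcal E(p)\le\gamma$. Now apply (4) with $j=m$. The condition $\gamma\le1/4$ forces $m\ge4x$, so $e^{-m/4}\le\beta/8$. ∎

The final estimator applies $A_{m,x}$ to the first $m$ released points, and returns a fixed density if $N<m$. It is private by post-processing.

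Choose $p\in\mathcal P$ with $h^2(P,p)\le h^2(P,\mathcal P)+1/m$. If $\gamma>1/4$, the claimed bound is trivial for large $C_\kappa$. Otherwise, apply Assumption 1 to the distribution $\bar q$. With probability at least $1-\beta$ overall,
$$h^2(\widehat p,\bar q)\le\kappa\big(2\gamma+(D+x)/m\big).$$
The triangle inequality along $\widehat p,\bar q,p,P$ and the bound $m\ge n/(2R)$ finish the proof. ∎

### 3.4 Intuitions Behind the Proof

**Two kinds of stability.** The two bounds in (3) have different roles. The pointwise bound ensures that a location is released only if many batches support it. It replaces the covers and volume bounds of earlier work. The $L^2$ bound allows about $m$ points to be released for the privacy cost of a few, which is what keeps the overhead independent of $D$.

**Relations to earlier techniques.** Averaging over batches is subsample-and-aggregate (Nissim et al., 2007), and the gate is a continuous analogue of a thresholded histogram (Korolova et al., 2009). Training a final model on private outputs of an ensemble appears in Papernot et al. (2017). Private sampling was studied by Raskhodnikova et al. (2021).

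The min–max over subsets in $\Gamma_f$ is in the spirit of deletion-only privacy wrappers for real-valued functions (Fang et al., 2022; Linder et al., 2025). Lemma 3.2 can be read as an approximate, explicit form of the extension of $\frac12$-Hölder maps into Hilbert space (Minty, 1970). We control the privacy loss through its moment generating function, as in Abadi et al. (2016).

## 4 Private Learning of Latent Variable Models

We now consider models whose likelihood is unimodal in the parameter once a hidden state is revealed.

**Assumption 2.** The class is $\mathcal P=\{p_\theta:\theta\in\Theta\}$, where $\Theta\subseteq\mathbb R^d$ is an increasing union of nonempty compact convex sets $\Theta_1\subseteq\Theta_2\subseteq\cdots$, and
$$p_\theta(y)=\sum_{z=1}^Kp_\theta(y,z).$$
For each $(y,z)$, the map $\theta\mapsto p_\theta(y,z)\in[0,\infty)$ is upper semicontinuous and quasi-concave.

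Any open or closed convex $\Theta$ is allowed. The observed likelihood $p_\theta(y)$ may be multimodal and unbounded in $\theta$.

> **Theorem 4.1 (Latent variable models).** Suppose that Assumption 2 holds and $\delta\le1/n$. Let $D_\beta:=d\log(2nK)+\log(1/\beta)$. Each of the following bounds is attained by an $(\varepsilon,\delta)$-DP estimator $\widehat p\in\mathcal P$, for every $P$, with probability at least $1-\beta$:
> $$\text{(i)}\quad h^2(\widehat p,P)\lesssim h^2(P,\mathcal P)+\frac{\rho D_\beta}n,$$
> $$\text{(ii)}\quad\mathrm{TV}(\widehat p,P)\lesssim\inf_{p\in\mathcal P}\mathrm{TV}(P,p)+\sqrt{\frac{D_\beta}n}+\frac{\rho D_\beta}n .$$

In (ii), privacy affects only the lower-order term.

### 4.1 Proof of Theorem 4.1 – Short Lists from Convex Level Sets

The main step is that a sample which is close to a model in *squared* Hellinger distance determines a short list that is equally close to it in total variation. The proof is in Appendix A.

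**Lemma 4.1.** Under Assumption 2, every sample of size $j$ determines a nonempty list $\mathcal L\subseteq\Theta$ with $|\mathcal L|\le(2jK)^{6d}$ and the following property. If the sample is i.i.d. from any $Q$, then for each $\theta^\circ\in\Theta$ and $x\ge1$, with probability at least $1-e^{-x}$,
$$\min_{\theta\in\mathcal L}\mathrm{TV}(p_\theta,p_{\theta^\circ})\lesssim h^2(Q,p_{\theta^\circ})+\frac{d\log(2jK)+x}j .$$

We also use two known results about a finite set $\mathcal Q$ of densities.

- **Robust selection** (Birgé, 2006; Baraud and Birgé, 2018). The class $\mathcal Q$ satisfies Assumption 1 with an absolute $\kappa$, with $D=1+\log|\mathcal Q|$, and with estimators taking values in $\mathcal Q$.
- **Private selection** (Bun et al., 2019; Aden-Ali et al., 2021). Given $j$ i.i.d. points from any $P$, an $(\varepsilon,0)$-DP algorithm returns $\widehat q\in\mathcal Q$ such that, with probability at least $1-\beta$,
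$$\mathrm{TV}(\widehat q,P)\le3\min_{q\in\mathcal Q}\mathrm{TV}(q,P)+O\Big(\sqrt{\tfrac{\log(2|\mathcal Q|/\beta)}j}+\tfrac{\log(2|\mathcal Q|/\beta)}{\varepsilon j}\Big).$$

We may assume that $\rho\le n$, since both bounds are otherwise trivial. Then $\log(\rho/\beta)\le D_\beta$.

*Proof of (i).* Given a sample, build the list on one half and apply robust selection on the other. Since $h^2\le\mathrm{TV}$, Lemma 4.1 shows that this proper estimator satisfies Assumption 1 with an absolute $\kappa$ and $D=d\log(2nK)$. Apply Theorem 3.1, with the fixed default density taken in $\mathcal P$.

*Proof of (ii).* Run Algorithm 1 on the first half of the data, with the parameters of Section 3.3 and the non-private estimators just constructed. Build $\mathcal L$ from the first $m$ released points, or take a fixed singleton if there are too few. Then apply private selection to $\mathcal L$ using the second half. A change in the first half affects the output only through the private sample. A change in the second half affects only the selection. So the estimator is $(\varepsilon,\delta)$-DP.

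Fix $\theta^\circ$ with $\tau:=\mathrm{TV}(P,p_{\theta^\circ})$ within $1/n$ of the infimum. Then $h^2(P,p_{\theta^\circ})\le\tau$. Unless the claimed bound is trivial, Lemma 3.4 applies and gives $h^2(\bar q,p_{\theta^\circ})\lesssim\tau+\rho D_\beta/n$. By Lemma 4.1 with $Q=\bar q$, some $\theta\in\mathcal L$ has $\mathrm{TV}(p_\theta,p_{\theta^\circ})\lesssim\tau+\rho D_\beta/n$.

Since $\log|\mathcal L|\lesssim D_\beta$ and $1/\varepsilon\le\rho$, private selection yields (ii). We allot failure probability $\beta/4$ to each of the last two steps. ∎

### 4.2 Instantiations and Discussions of Theorem 4.1

Part (ii) shows that total variation error $\alpha$, beyond a constant multiple of the approximation error, is achieved with
$$n=\widetilde O\Big(\big(d\log(2K)+\log\tfrac1\beta\big)\Big(\frac1{\alpha^2}+\frac{\log(1/\delta)}{\alpha\varepsilon}\Big)\Big).$$

**Table 2.** Dependence of the private sample complexity on the model size, up to logarithmic factors. No parameter is assumed bounded.

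| Model | Our bound | Prior work known to us |
|---|---|---|
| Concave log-likelihood, $d$ parameters | $d$ | Exponential families under regularity conditions (Zampetakis and Zhou, 2025) |
| $K$ Gaussians in $\mathbb R^{d_0}$ | $Kd_0^2$ | $Kd_0^2+K^{1.5}d_0^{1.75}+K^2d_0$ (Ashtiani et al., 2024) |
| $K$ components from a $d_1$-dimensional exponential family | $Kd_1$ | No general bound |
| Boltzmann machine, $d$ parameters, $H$ hidden bits | $d(H+1)$ | No general bound |

**Mixtures.** Parametrize each component by its natural parameter $\eta_z$, and the weights by a point $w$ of the simplex. Then $p_\theta(y,z)=w_z\,p_{\eta_z}(y)$ is log-concave in $\theta=(w,\eta_1,\dots,\eta_K)$. For Gaussians with arbitrary means and positive definite covariances, $d=O(Kd_0^2)$. When $\varepsilon$ is constant and $\delta$ is inverse polynomial, our bound matches the non-private lower bound $\widetilde\Omega(Kd_0^2/\alpha^2)$ of Ashtiani et al. (2020) for all $K$ and $d_0$. Our guarantee is also agnostic.

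**Boltzmann machines.** The joint law of the visible and hidden units is an exponential family, so Assumption 2 holds with $K=2^H$. The same bound applies to sigmoid belief networks, whose complete-data log-likelihood is a sum of concave terms.

## 5 Conclusion

Approximate privacy costs a dimension-free factor for every class with a standard agnostic Hellinger guarantee, and we have determined the worst-case factor up to $\log\log(1/\delta)$. This gives nearly linear private sample complexity for unbounded latent variable models, including Gaussian mixtures. We leave open whether the $\log\log$ can be removed, whether a constant-confidence guarantee can replace Assumption 1, and which instances admit polynomial-time implementations.

## Appendix A. Proof of Lemma 4.1 – Construction of the List

We use the fact that the solution of a convex program is determined by a few constraints, as in Calafiore and Campi (2005) and Daniely and Shalev-Shwartz (2014). Learning densities from lists obtained by compression follows Ashtiani et al. (2020).

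Call $C\subseteq\Theta$ *admissible* if it is convex and every $C\cap\Theta_a$ is closed. Superlevel sets of $\theta\mapsto p_\theta(y,z)$ are admissible, and so are their intersections. For a nonempty admissible $C$, take the least $a$ with $C\cap\Theta_a\ne\emptyset$, and let $\mathrm{sel}(C)$ be the point of least Euclidean norm in $C\cap\Theta_a$. An intersection of no sets means $\Theta$.

**Lemma A.1.** If finitely many admissible sets $C_i$ have a common point, then $\mathrm{sel}(\bigcap_iC_i)=\mathrm{sel}(\bigcap_{i\in I}C_i)$ for some $I$ with $|I|\le2d$.

*Proof.* Let $\theta$ be the selected point, let $a$ be its index, and put $\Theta_0=\emptyset$. The set $\bigcap_iC_i$ misses the two convex sets $\Theta_{a-1}$ and $\{\theta'\in\Theta_a:\|\theta'\|_2<\|\theta\|_2\}$. By Helly's theorem, each of these is already missed by the intersection of at most $d$ of the $C_i$. Let $I$ collect both subfamilies. Their intersection contains $\theta$, has the same index $a$, and has no point of smaller norm in $\Theta_a$. ∎

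Let $y_1,\dots,y_j$ be the sample and put $\Lambda:=jK$.

**The list.** Define
$$N(\theta):=\max_{\theta'\in\Theta}\#\{i:p_{\theta'}(y_i)>\Lambda p_\theta(y_i)\},$$
and let $\widehat\theta$ minimize $N$. A *test set* is a set $\{\theta:p_\theta(y_i,z)\ge b\}$, where $i\le j$, $z\le K$, and $b$ is an integer power of $1+1/j$ with
$$p_{\widehat\theta}(y_i)/(2\Lambda^2)\le b\le\Lambda\,p_{\widehat\theta}(y_i).$$
Let $\mathcal L$ consist of $\mathrm{sel}(C)$ for all nonempty intersections $C$ of at most $2d$ test sets. Each pair $(i,z)$ has at most $1+2j\log(2\Lambda^3)\le7\Lambda^2$ levels $b$. Hence $|\mathcal L|\le(7\Lambda^3+1)^{2d}\le(2\Lambda)^{6d}$.

**Preliminaries.** Write $p^\circ=p_{\theta^\circ}$, let $P^\circ$ be its law, and put
$$\eta:=h^2(Q,P^\circ),\qquad u:=2d\log(2\Lambda)+x+\log2 .$$
We may assume that $j\ge4d$, since the lemma is otherwise trivial. For every event $B$ we have $|\sqrt{Q(B)}-\sqrt{P^\circ(B)}|\le\sqrt{2\eta}$, so
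$$Q(B)\le2P^\circ(B)+4\eta,\qquad P^\circ(B)\le2Q(B)+4\eta.\tag{5}$$
A binomial variable $Z$ with mean $\bar z$ satisfies $\mathbb Ee^{Z}\le e^{2\bar z}$ and $\mathbb Ee^{-Z}\le e^{-\bar z/2}$. Hence
$$\mathbb P[Z>2\bar z+u]\le e^{-u},\qquad\mathbb P[Z<\bar z/2-u]\le e^{-u}.\tag{6}$$
There are at most $(2\Lambda)^{2d}$ sets $I$ of at most $2d$ pairs $(i,z)$. A union bound over them turns $e^{-u}$ into $e^{-x}/2$.

**Step 1: $\widehat\theta$ locates most values $p^\circ(y_i)$.** Let $U(y,z):=\{\theta:p_\theta(y,z)\ge jp^\circ(y)\}$. For each $I$, let $\theta_I:=\mathrm{sel}(\bigcap_{(i,z)\in I}U(y_i,z))$ whenever this intersection is nonempty. This point depends only on the observations named in $I$.

For every fixed $\theta$, we have $P^\circ\{p_\theta\ge jp^\circ\}\le1/j$. By (5), the same event has $Q$-probability at most $2/j+4\eta$. Condition on the observations named in $I$ and apply (6) to the others. With probability at least $1-e^{-x}/2$, every $\theta_I$ satisfies
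$$\#\{i:p_{\theta_I}(y_i)\ge jp^\circ(y_i)\}\le r:=2d+4+8\eta j+u .$$

Now take any $\theta'$. For each $i$ with $p_{\theta'}(y_i)>\Lambda p^\circ(y_i)$, there is a $z_i$ with $\theta'\in U(y_i,z_i)$. By Lemma A.1, some $\theta_I$ lies in all of these sets, so there are at most $r$ such indices. Thus $N(\widehat\theta)\le N(\theta^\circ)\le r$. It follows that all but at most $2r$ indices are *good*, meaning that
$$p_{\widehat\theta}(y_i)/\Lambda\le p^\circ(y_i)\le\Lambda\,p_{\widehat\theta}(y_i).$$

**Step 2: a member of the list nearly dominates $p^\circ$.** Call $z$ *heavy at $y$* if $p^\circ(y,z)>0$ and $p^\circ(y,z)\ge p^\circ(y)/\Lambda$. For heavy $z$, let $b(y,z)$ be the largest integer power of $1+1/j$ not exceeding $p^\circ(y,z)$, and set
$$V(y,z):=\{\theta:p_\theta(y,z)\ge b(y,z)\}.$$
For other $z$, set $V(y,z):=\Theta$. All of these sets contain $\theta^\circ$. Define
$$B(\theta):=\{y:\theta\notin V(y,z)\text{ for some }z\},\qquad\theta'_I:=\mathrm{sel}\Big(\bigcap_{(i,z)\in I}V(y_i,z)\Big).$$
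The sets $V$ do not involve $\widehat\theta$, so $\theta'_I$ again depends only on the observations named in $I$. By (6) and $j-2d\ge j/2$, with probability at least $1-e^{-x}/2$, every $I$ satisfies
$$\#\{i:y_i\in B(\theta'_I)\}\ge\tfrac j4\,Q(B(\theta'_I))-u.\tag{7}$$

Let $\widetilde\theta$ be the selected point of the intersection of $V(y_i,z)$ over all good $i$ and all $z$ heavy at $y_i$. Each of these sets is a test set. By Lemma A.1, $\widetilde\theta$ belongs to $\mathcal L$ and equals some $\theta'_I$. No good observation lies in $B(\widetilde\theta)$, so (7) gives $Q(B(\widetilde\theta))\le4(2r+u)/j$.

**Step 3: conclusion.** The states that are not heavy at $y$ contribute at most $p^\circ(y)/j$ to $p^\circ(y)$. So for $y\notin B(\widetilde\theta)$,
$$p_{\widetilde\theta}(y)\ge\frac{1-1/j}{1+1/j}\,p^\circ(y)\ge(1-2/j)\,p^\circ(y).$$
Together with (5), this gives
$$\mathrm{TV}(p_{\widetilde\theta},p^\circ)=\int(p^\circ-p_{\widetilde\theta})_+\,d\mu\le P^\circ(B(\widetilde\theta))+\frac2j\lesssim\eta+\frac uj.\qquad∎$$

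## Appendix B. Proof of Proposition 3.1 – Necessity of the Overhead

**Non-private guarantee.** Use the empirical distribution $\widehat P$ of $j$ points. Let $p$ have support $\Sigma$ with $|\Sigma|\le d+1$, so that $P(\Sigma^c)\le2h^2(P,p)$. Merge $\Sigma^c$ into one cell, and let $\widehat P',P'$ be the resulting distributions. Then
$$h^2(\widehat P,P)\le h^2(\widehat P',P')+\tfrac12\big(\widehat P(\Sigma^c)+P(\Sigma^c)\big)\lesssim h^2(\widehat P',P')+h^2(P,p),$$
where the last step applies (5) to $\widehat P'$ and $P'$. For multinomials with at most $d+2$ cells, Agrawal (2020) proves that $\mathbb E\exp\big(\tfrac j2\mathrm{KL}(\widehat P'\|P')\big)\le2^{d+1}$. Since $h^2\le\mathrm{KL}$, Markov's inequality gives Assumption 1.

**Lower bound.** Take $\mathcal Y=\{0\}\cup([d]\times\mathbb N)$, and put
$$t:=\frac1\varepsilon\log\frac\varepsilon{4\delta}\ge\frac{\log(1/\delta)}{2\varepsilon},\qquad\eta:=\min\Big\{1,\frac{dt}{2n}\Big\}.$$
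Draw $a_1,\dots,a_d$ independently and uniformly from $[M]$. Let $P$ put mass $\eta/d$ on each $(i,a_i)$ and the remaining mass on $0$. Say that $i$ is *found* if $\widehat p(i,a_i)\ge\eta/(4d)$.

Fix $i$. With probability at least $1/2$, at most $t$ observations have first coordinate $i$. This event is independent of $a_i$, and we condition on it. Replacing those observations by $0$ gives a dataset independent of $a_i$, on which $i$ is found with probability at most $4d/(\eta M)$. By group privacy, $i$ is found on the original dataset with probability at most
$$e^{\varepsilon t}\Big(\frac{4d}{\eta M}+\frac\delta\varepsilon\Big)\le\frac12$$
for large $M$.

The expected fraction of indices not found is therefore at least $1/4$. So this fraction is at least $1/8$ with probability at least $1/7$. Each such index contributes at least $\eta/(8d)$ to $h^2(\widehat p,P)$. Averaging over $(a_i)$ gives the claim for some fixed $P$. ∎

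## Appendix C. Proof of Corollary 3.1

By moving its output to a nearly closest member of the class, we may assume that the learner is proper. Let $p$ be the true density. Fix $\alpha,\beta$, and choose $j\ge4\log(4/\beta)$ such that $j$ samples give error at most $\alpha$ with probability at least $1-\beta/4$.

Set $k=256j$ and $\lambda=1/6$, and choose $L,R$ satisfying (2). None of these depends on $m$. Use the learner for $S=[m]$ and a fixed density for every other $S$. Since $6\lambda=1$, the terms of $\mathcal E(p)$ with $S\ne[m]$ are nonpositive. Hence $\mathcal E(p)=\max_bh^2(p_{b,[m]},p)$.

Choose $m$ so large that, uniformly over the class, $C_0\mathcal E(p)\le\gamma:=\beta^2/(64j)$ with probability at least $1-\beta/4$. By (4), at least $j$ points are then released, except with probability $\beta/4$, and
$$\mathrm{TV}(\bar q^{\otimes j},p^{\otimes j})\le\sqrt{2j\,h^2(\bar q,p)}\le\sqrt{4j\gamma}=\beta/4 .$$
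Running the learner on the first $j$ released points is private by Theorem 3.2(a). It has error at most $\alpha$ with probability at least $1-\beta$. ∎
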